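# A Sharp Threshold for Same-Edge Coupling From The Past in Dense Repulsive Star Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butts's perfect sampler for exponential family random graphs runs coupled copies of the Gibbs sampler, all of which update the same edge variable at each step. We determine how far this design can be taken for dense Markov graphs with repulsive star terms, such as the two-star model with a negative coefficient, when the edge variable is chosen uniformly at random. The answer depends on one explicit number $b$. On $n$ vertices, Butts's bounding processes need time $e^{\Omega(n)}$ once $b>1/2$. We construct a new coupling and bounding process that give perfect samples in expected time $O(n^2\log n)$ whenever $b<1$. For $b>1$, every non-anticipating same-edge coupling needs time $e^{\Omega(n)}$ to coalesce, so no method of coalescence detection can help. The Gibbs sampler itself mixes in polynomial time for all $b$.

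## 1 Introduction

Exponential family random graph (ERG) models are usually studied by simulation, and it is hard to tell when an ordinary Markov chain simulation has converged. Butts (2017) removes this uncertainty by using Coupling From The Past (CFTP; Propp and Wilson, 1996). His algorithm encloses all trajectories of the single-edge Gibbs sampler between a lower graph $L$ and an upper graph $U$, and concludes that the trajectories have coalesced when $L=U$. On the basis of simulations, he suggests that the method should work well where the model is non-degenerate and mixing is good. He also notes that the trajectories might coalesce before $L$ and $U$ meet, and leaves open whether a better detection procedure exists.

For models with nonnegative interaction coefficients there is little to gain. The chain is then monotone, its coalescence time is within a logarithmic factor of its mixing time (Cerqueira et al., 2017), and the mixing time is well studied (Bhamidi et al., 2011). We therefore consider negative coefficients, starting from the two-star family of Butts's own numerical example. We find that the method can be extended to twice the interaction strength beyond which we show $L$ and $U$ to fail. Past that point the trajectories themselves stay apart, however their coins are coupled.

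Related phenomena are known in other settings. Kumar and Ramesh (2001) showed that Markovian couplings can be exponentially slow for the rapidly mixing Jerrum–Sinclair chain. For spin glasses, simulations indicate that CFTP is limited both by loose bounds and by "damage spreading" between trajectories (Bernard et al., 2010; Péron and Budzynski, 2026). The latter paper proves fast coalescence of single-site bounding chains under Dobrushin's condition, and proposes retaining correlations between unresolved sites. The closest sharp result is that of Ding et al. (2025), who find the threshold at which list-based bounding chains for colorings can satisfy a worst-case contraction condition. Their lower bound allows any update schedule. Ours is for uniform updates, but it bounds the actual coalescence time, assumes neither contraction nor a bounding chain, and is matched by an algorithm.

The rest of this section fixes notation and states the result. Section 2 develops the sampler, and Section 3 proves a lower bound that applies to general Markov graphs. Section 4 returns to Butts's original algorithm.

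### 1.1 Notation and Core Concepts

We work with simple graphs $y$ on $n$ vertices, viewed as binary vectors indexed by the $N=\binom n2$ vertex pairs. The degree of $i$ is $d_i(y)$. The graphs $y_e^+$ and $y_e^-$ are obtained by setting $y_e$ to $1$ and to $0$.

For a positive distribution $\pi$, let $P_e(y)$ be the conditional probability of the edge $e$ given the rest of $y$. We call $\pi$ a *Markov graph* model (Frank and Strauss, 1986) if $P_e$ depends only on pairs sharing a vertex with $e$. A step of the *Gibbs sampler* chooses a pair $e$ uniformly and redraws $y_e$ with success probability $P_e(y)$. We take the choice of pair to be uniform in Butts's algorithm as well.

A *same-edge coupling* consists of one trajectory from every initial graph, all adapted to a common filtration, with the following properties.

- At each step one uniform pair $e$ is drawn, independently of the past, and only $e$ is updated.
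- Given the past and $e$, a trajectory now at $y$ receives the edge with probability $P_e(y)$.
- Trajectories that have met stay together.

Subject to these rules, the joint law of the new values may depend on the entire history in any way. The *coalescence time* $\tau$ is the first time at which all trajectories agree. Butts uses the *common-coin* coupling, which draws one uniform $u\in[0,1]$ and sets $y_e=\mathbf 1\{u\le P_e(y)\}$.

Fix $\psi\in C^2[0,1]$ with $\psi'<0$. The associated (dense) *repulsive star model* is

$$
\pi(y)\propto\exp\Big(\sum_{i}\sum_{k=0}^{d_i(y)-1}\psi(k/n)\Big).
$$

The exponent is a linear combination of star counts. The two-star model with edge coefficient $\alpha$ and two-star coefficient $-\beta/n$ is the case $\psi(x)=\alpha/2-\beta x$. For $e=\{i,j\}$,

$$
P_e(y)=\varphi\Big(\frac{d_i(y_e^-)}n,\frac{d_j(y_e^-)}n\Big),\qquad \varphi(x,x')=\operatorname{logit}^{-1}\big(\psi(x)+\psi(x')\big).
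$$

Since $\varphi$ is decreasing in both arguments, there is a unique $p\in(0,1)$ with $\varphi(p,p)=p$. Define

$$
b=p(1-p)\,|\psi'(p)|.
$$

Call a graph *$\epsilon$-balanced* if $|d_i/n-p|\le\epsilon$ for all $i$. Given $0<b_-<b<b_+$, continuity shows that for all small $\epsilon>0$, with $W=[p-3\epsilon,p+3\epsilon]$,

$$
\text{both partial derivatives of }\varphi\text{ lie in }[-b_+,-b_-]\text{ on }W\times W. \tag{1}
$$

In a balanced graph, each of the $2(n-2)$ pairs adjacent to $e$ thus changes $P_e$ by about $b/n$. In particular, Dobrushin's condition fails for $b>1/2$.

Throughout, $n$ is sufficiently large and $c$ denotes a positive constant independent of $n$. Arithmetic operations, evaluations of $\varphi$, and uniform draws have unit cost.

### 1.2 Main Result

**Theorem 1.** *Fix a repulsive star model.*

*(i) If $b<1$, there is a CFTP algorithm, based on a same-edge coupling, that returns an exact draw from $\pi$ in expected time $O(n^2\log n)$.*

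*(ii) If $b>1$, there is $c>0$ such that every same-edge coupling has $\Pr(\tau\le e^{cn})\le e^{-cn}$.*

*(iii) If $b<1$, the common-coin coupling has $\tau=O(n^4)$ with probability tending to one. If $b>1/2$, Butts's processes $L$ and $U$ meet within $e^{cn}$ steps with probability at most $e^{-cn}$.*

The time in (i) is of optimal order for same-edge couplings, because coalescence requires every pair to have been selected.

Slow mixing is not the cause of (ii). We check in Section 4.3 that the relaxation time is at most $(1+O(1/n))N$ for every $b$. Göbel et al. (2024) turn a reversible chain on $\Omega$ with absolute spectral gap $\gamma_*$ into a perfect sampler with expected time $O(\gamma_*^{-1}\log(|\Omega|/\min\pi))$, without using coalescence. Here this gives $O(n^4)$ for all $b$. Part (i) improves that to nearly linear time in $N$ when $b<1$.

## 2 Simulation Method

Butts's $L$ and $U$, like the bounding chains of Häggström and Nelander (1998) and Huber (2004), record only which variables are still unknown. In a repulsive model this loses an important cancellation. If uncertainty about $\{i,j\}$ makes $\{i,k\}$ uncertain, then the two variables take opposite values, and their total contribution to the degree of $i$ is known. Our bounding process records such relations.

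Several ingredients are borrowed. Working in stages, with a coupling that depends on the current bounding state, is as in Bhandari and Chakraborty (2020). Letting an update read one randomly chosen neighbor is familiar from information percolation (Lubetzky and Sly, 2017). Alternating paths of disagreements appear in couplings for matchings and related models (van den Berg and Brouwer, 2000; Chen and Gu, 2024). The test in Section 2.1 is a version of the codegree criterion for quasirandomness (Chung et al., 1989).

### 2.1 Bounding the Degrees

We first certify that all trajectories have entered the region where (1) applies. This stage uses common coins and works for every $b$.

Divide time into *rounds* whose lengths are independent Poisson variables of mean $hN$. Each pair then receives a Poisson$(h)$ number of updates per round, independently over pairs and rounds.

**Lemma 1.** *For each $\delta>0$ there are constants $h$ and $R$, and a test on the pairs and coins of $R$ rounds, with these properties.*

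*(a) The test takes expected time $O(n^2)$ and passes with probability at least $1-e^{-cn}$.*

*(b) If it passes, every trajectory is $\delta$-balanced throughout round $R$.*

*(c) If it passes, we can assign values to some pairs, in time $O(n^2)$, so that every trajectory has these values after round $R$ and each vertex lies in at most $\delta n$ unassigned pairs.*

*Proof.* Take $h$ small, with $1/h$ an integer, and put

$$
R=\Big\lceil \tfrac2h\log\tfrac1h\Big\rceil,\quad \eta=\frac{h^3}{4R^2},\quad \ell=\Big\lceil \frac2{\eta^3}\Big\rceil,\quad \kappa_k=(1-e^{-h})e^{-hk},\quad E_r=h+e^{-hr/2}.
$$

In the error estimates below, implied constants depend only on the Lipschitz constant of $\varphi$, and $n$ is large given $h$. We have $E_R\le2h$, and summing a geometric series gives

$$
\sum_{q=1}^r\kappa_{r-q}E_{q-1}\le5E_r. \tag{2}
$$

*The test.* Let $1\le q\le r\le R$, and let $v$ belong to the grid $\{0,h,2h,\dots,1\}$. Let $Z^{qrv}_{ij}$ indicate that the last update of $\{i,j\}$ in rounds $1,\dots,r$ falls in round $q$ and has coin at most $v$. These indicators are independent over pairs, with mean $\kappa_{r-q}v$. Let $M^{qrv}$ be the matrix of centered indicators, with zero diagonal.

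Split the vertices into $\lceil n/\ell\rceil$ fixed groups of size at most $\ell$. The test checks three conditions.

- **T1.** Each vertex is involved in at most $2hn$ updates in each round.
- **T2.** Each row sum of each $M^{qrv}$ has absolute value at most $\eta n$.
- **T3.** In each $M^{qrv}$, distinct rows in the same group have inner product of absolute value at most $n/\ell$.

There are $O(n)$ conditions, and together they take expected time $O(n^2)$ to check. Each fails with probability at most $e^{-cn}$, by a Poisson tail bound or Hoeffding's inequality. This proves (a). From now on, suppose that the test passes.

By T3, the Gram matrix of the rows in one group has norm at most $2n$. For any vertex set $J$, the sum of $(M^{qrv}\mathbf 1_J)_i^2$ over a group is therefore at most $2n^2$. At most $2/\eta^2$ of its terms exceed $(\eta n)^2$. Summing over groups, we obtain

$$
|(M^{qrv}\mathbf 1_J)_i|\le\eta n \tag{3}
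$$

for all but at most $2\eta n$ vertices $i$.

*An approximate recursion.* Fix any trajectory, and let $nx_i^r$ be the degree of $i$ after round $r$. For each $q$, divide the vertices into at most $1/h$ classes according to $\lfloor x_j^{q-1}/h\rfloor$. Call $i$ *regular* if (3) holds for all $q,r,v$ and all classes $J$ belonging to $q$. There are at most $2R^2/h^2$ such combinations, so at most $hn$ vertices are irregular.

By T1, any update of $\{i,j\}$ in round $q$ uses the probability $\varphi(x_i^{q-1},x_j^{q-1})+O(h)$. For fixed $i$ and $j$ in one class $J$, all these probabilities lie between two grid values $v^-\le v^+$ that differ by $O(h)$. Among pairs from $i$ to $J$ last updated in round $q$, the number present after round $r$ lies between $\sum_{j\in J\setminus\{i\}} Z_{ij}^{qrv^-}$ and $\sum_{j\in J\setminus\{i\}} Z_{ij}^{qrv^+}$.

By T2 with $v=1$, at most $(e^{-hr}+R\eta)n$ pairs at any vertex have not been updated at all. Summing (3) over $q$ and $J$, and using $R\eta/h\le h$, we find for regular $i$ that

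$$
x_i^r=\sum_{q=1}^r\kappa_{r-q}\,g_q(x_i^{q-1})+O(E_r),\qquad 0\le r\le R, \tag{4}
$$

where $g_q(x)=\frac1n\sum_j\varphi(x,x_j^{q-1})$.

*Stability.* We claim that two sequences in $[0,1]$ differ by $O(E_r)$ if they satisfy (4) with the same nonincreasing, $O(1)$-Lipschitz functions $g_q:[0,1]\to[0,1]$.

To see this, let $z^r$ denote the sum in (4) for one of the sequences. Then $z^0=0$ and

$$
z^r=e^{-h}z^{r-1}+\kappa_0\,g_r(z^{r-1})+O(\kappa_0E_{r-1}).
$$

For small $h$, the map $z\mapsto e^{-h}z+\kappa_0g_r(z)$ has all slopes in $[0,e^{-h}]$. The sums for the two sequences therefore differ by $O(\sum_q\kappa_{r-q}E_{q-1})$. Now (2) gives the claim.

We apply the claim three times.

1. Any two regular vertices satisfy $x_i^r-x_j^r=O(E_r)$.

2. At most $hn$ vertices are irregular, so by the first step and (2), each regular $i$ satisfies (4) with $g_q(x)=\varphi(x,x)$. So does the constant sequence $p$. Hence $x_i^r=p+O(E_r)$ for regular $i$.

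3. Let $i$ be arbitrary. For regular $j$, updates of $\{i,j\}$ in round $q$ use the probability $\varphi(x_i^{q-1},p)+O(E_{q-1})$. Bracket these probabilities by two grid values and apply T2. The irregular $j$ contribute an error of at most $hn$ edges in total. Thus $i$ satisfies (4) with $g_q(x)=\varphi(x,p)$, as does the constant sequence $p$.

It follows that $x_i^r=p+O(E_r)$ for every vertex and every trajectory. Together with T1, this gives (b) for small $h$.

Finally, every update in round $q$ of every trajectory uses a probability between two fixed grid values $v_q^\pm=p+O(E_{q-1})$. If a pair was last updated in round $q$, assign it $1$ when its coin is at most $v_q^-$, and $0$ when its coin exceeds $v_q^+$. By T2 and (2), this leaves $O(E_R)n=O(h)n$ pairs unassigned at each vertex. This proves (c). ∎

A trajectory started from $\pi$ still has law $\pi$ after $R$ rounds. Hence, for each $\epsilon>0$,

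$$
\pi(y\text{ is not }\epsilon\text{-balanced})\le e^{-cn}. \tag{5}
$$

### 2.2 Definition of the Linked Bounding Process

Assume $b<1$. Choose $0<b_-<b<b_+$ and $\lambda$ such that

$$
b_*:=2b_+-b_-<\lambda<1.
$$

Then choose $\epsilon$ so that (1) holds and $b_+<1-2\epsilon$.

In a state of the bounding process, each pair is either *decided*, with a value of $0$ or $1$, or *open*. At each vertex, some of the incident open pairs are matched in twos, and each such match is a *link*. An open pair that is not linked at its endpoint $i$ is an *end* at $i$. The state represents the set $\mathcal B$ of graphs that take the decided values and satisfy $y_f+y_{f'}=1$ whenever $f$ and $f'$ are linked.

Let $m_i$ and $w_i$ count the open pairs and the ends at $i$, so that $w_i\le m_i$. Let $a_i$ be the number of links at $i$ plus the number of pairs at $i$ decided to be $1$. For $y\in\mathcal B$,

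$$
d_i(y)=a_i+\sum_{f\text{ an end at }i}y_f. \tag{6}
$$

A step begins by drawing a uniform pair $e=\{i,j\}$ and *erasing* it from the state. Any pair that was linked to $e$ becomes an end at their shared vertex. Compute $a_i,a_j,w_i,w_j$ after the erasure, so that (6) gives the degrees in $y_e^-$. List the ends at $i$ and $j$ as $f_1,\dots,f_w$, where $w=w_i+w_j$, and put

$$
P^-=\varphi\Big(\frac{a_i+w_i}n,\frac{a_j+w_j}n\Big),\qquad P^+=\varphi\Big(\frac{a_i}n,\frac{a_j}n\Big),\qquad k(y)=\sum_{l=1}^wy_{f_l}.
$$

Call the step *central* if all four arguments of $\varphi$ above lie in $W$. Set $s=b_-/n$ for a central step, and $s=0$ otherwise. By (1), (6) and monotonicity, every $y\in\mathcal B$ satisfies

$$
P^-+ws\ \le\ P_e(y)+s\,k(y)\ \le\ P^+. \tag{7}
$$

Now draw a uniform coin $u$ and update as follows.

| Case | Coin | New value of $y_e$ | New status of $e$ |
|---|---|---|---|
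| 1 | $u\le P^-$ | $1$ | decided |
| 2 | $P^-+(l-1)s<u\le P^-+ls$, with $1\le l\le w$ | $1-y_{f_l}$ | open, linked to $f_l$, an end at its other endpoint |
| 3 | $P^-+ws<u\le P^+$ | $\mathbf 1\{u\le P_e(y)+s\,k(y)\}$ | open, an end at both endpoints |
| 4 | $u>P^+$ | $0$ | decided |

By (7), a trajectory at $y\in\mathcal B$ receives the edge with probability

$$
P^-+s\big(w-k(y)\big)+\big(P_e(y)+s\,k(y)-P^--ws\big)=P_e(y).
$$

Each trajectory therefore makes an exact Gibbs step, whether or not the step is central. By construction it lands in the new set $\mathcal B$.

### 2.3 Time to Coalescence

Let $D$ be the number of open pairs and $S=\sum_iw_i$ the number of ends. Consider a state from which every possible step is central.

There are $2D$ incidences between open pairs and vertices. Erasure lowers $S$ by one at each of the $S$ incidences that are ends, and raises it by one at each of the others. Summed over all choices of $e$, erasure thus changes $S$ by $2D-2S$.

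After erasure, $e$ becomes open with probability $P^+-P^-\le b_+w/n$. Case 2 leaves $S$ unchanged. Case 3 raises $S$ by two, and has probability at most $(b_+-b_-)w/n$. The sum of $w$ over all choices of $e$ is at most $nS+2D$. The one-step increments therefore satisfy

$$
\begin{aligned}
N\,\mathbb E\,\Delta D&\le-D+b_+(S+2D/n),\\
N\,\mathbb E\,\Delta S&\le2D-2S+2(b_+-b_-)(S+2D/n).
\end{aligned} \tag{8}
$$

For $V=2D+\lambda S$, this gives a constant $c_0>0$ such that

$$
N\,\mathbb E\,\Delta V\le-2(1-\lambda-2/n)D-2(\lambda-b_*)S\le-c_0V. \tag{9}
$$

It remains to show that the steps stay central for long enough. Choose $\gamma\in(0,1)$ so small that

$$
\zeta:=\frac{1-2\epsilon}{b_+\big(1+2\gamma/(\lambda\epsilon)\big)}>1,
$$

and set $\delta=\min(\gamma/8,\epsilon/2)$ and $T=\lceil3c_0^{-1}N\log n\rceil$. A *block* consists of two stages.

1. Run the $R$ rounds of Lemma 1. If the test passes, the assigned pairs are decided and the others are open. If it fails, all pairs are open. There are no links in either case.
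2. Run exactly $T$ steps of the linked bounding process.

A block defines a random map on graphs. This map preserves $\pi$, because every step is a Gibbs step and the number of steps is independent of the pairs and coins. The block *succeeds* if it ends with $D=0$. Its map is then constant, with a known value.

**Lemma 2.** *If $b<1$, a block succeeds with probability at least $3/4-o(1)$.*

*Proof.* Let $X$ be a trajectory started from an independent draw from $\pi$. Measure time from the start of stage 2, and let $\sigma$ be the first time at which one of the following holds:

- (A) $X$ is not $\epsilon$-balanced;
- (B) $V>\gamma n^2$;
- (C) $m_i\ge\epsilon n$ for some $i$.

Before $\sigma$, the interval $[a_i,a_i+w_i]$ used in any step contains $d_i(X_e^-)$ and has length less than $\epsilon n$. Every possible step is then central, so (9) applies.

By (5), event (A) occurs by time $T$ with probability at most $(T+1)e^{-cn}$. The test fails with probability $o(1)$, and in the remaining estimates we condition on its passing. Then $V_0\le4D_0\le2\delta n^2$. Since $V_{t\wedge\sigma}$ is a nonnegative supermartingale, the probability of stopping through (B) is at most $2\delta/\gamma\le1/4$.

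For (C), suppose that $t<\sigma$ and $m_i\ge\epsilon n/2$. The count $m_i$ rises by one only when a decided pair at $i$ becomes open. Since $S\le\gamma n^2/\lambda$, this has probability at most

$$
\frac{b_+}{N}\Big(w_i+\frac Sn\Big)\le\frac{b_+m_i}{N}\Big(1+\frac{2\gamma}{\lambda\epsilon}\Big).
$$

It falls by one when an open pair at $i$ becomes decided. Since $w\le2\epsilon n$, this has probability at least $(1-2\epsilon)m_i/N$. A fall is thus at least $\zeta$ times as likely as a rise, so $\zeta^{m_i}$ has nonpositive drift.

When $m_i<\epsilon n/2$, a step raises $\zeta^{m_i}$ by at most $\zeta^{1+\epsilon n/2}$. Initially $m_i\le\epsilon n/2$, so

$$
\mathbb E\,\zeta^{m_i(T\wedge\sigma)}\le(T+1)\zeta^{1+\epsilon n/2}.
$$

By Markov's inequality, the probability of stopping through (C) by time $T$ is at most $n(T+1)\zeta^{1-\epsilon n/2}=o(1)$.

Finally, (9) gives

$$
\Pr(\sigma>T,\ D_T>0)\le\mathbb E[V_T;\,\sigma>T]\le n^2(1-c_0/N)^T\le1/n.
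$$

Adding these probabilities proves the lemma. ∎

### 2.4 Algorithm

> **Algorithm 1.**
> 1. Generate and store independent blocks $F_1,F_2,\dots$, stopping at the first successful block $F_K$.
> 2. Let $y$ be the constant value of $F_K$.
> 3. Replay the earlier blocks and return $F_1\circ\cdots\circ F_{K-1}(y)$.

*Proof of Theorem 1(i).* If $X\sim\pi$ is independent of the blocks, then $F_1\circ\cdots\circ F_k(X)$ has law $\pi$ for each $k$. It equals the output whenever $k\ge K$. Since $K$ is almost surely finite, the output has law $\pi$.

A step of stage 2 takes constant time if the ends at each vertex are kept in an array. During replay we also maintain the degrees of the single graph being updated, from which (6) gives $k(y)$. A block therefore costs $O(n^2\log n)$ in expectation. Each block is run at most twice, and $\mathbb EK\le2$ by Lemma 2. Wald's identity completes the proof. ∎

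## 3 A Lower Bound for the Markov Graphs

To show that two trajectories stay apart, we count the *vertices* touched by their disagreements. Cancellation can make a vertex with two disagreeing pairs harmless. But a vertex can leave the count only when it has exactly one disagreeing pair, and then no cancellation is possible.

### 3.1 The General Bound

**Lemma 3.** *Let $a>1$ and $m\ge2$. Let $A_t$ be an adapted, nonnegative integer process with $A_0\ge m$ that falls by at most two in a step. Suppose that at each time $t$, outside an event of probability at most $q$ determined by the past, $A_t\le m$ implies*

$$
\Pr(A_{t+1}>A_t\mid\text{past})\ge a\,\mathbb E[(A_t-A_{t+1})_+\mid\text{past}].
$$

*Then $\Pr(A_t=0)\le(t+1)(a^{1-m/2}+q)$ for all $t$.*

*Proof.* Put $z=a^{-1/2}$, and let $\mu$ be the conditional expectation on the right. For $k\in\{0,1,2\}$, convexity gives $z^{-k}-1\le k(z^{-2}-1)/2$. Whenever the assumed inequality holds,

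$$
\mathbb E[z^{A_{t+1}-A_t}\mid\text{past}]-1\le\mu\Big(\frac{z^{-2}-1}2-a(1-z)\Big)=-\frac{\mu a(1-z)^2}{2}\le0.
$$

If $A_t>m$, then $z^{A_t}$ rises by at most $z^{m-2}$. On the exceptional event it rises by at most $1$. Therefore

$$
\Pr(A_t=0)\le\mathbb Ez^{A_t}\le z^m+t(z^{m-2}+q).\qquad∎
$$

For distinct $i,j,k$, define the influence of $\{i,j\}$ on $\{i,k\}$ at $y$ by

$$
I_{ijk}(y)=\big|P_{ik}(y_{ij}^+)-P_{ik}(y_{ij}^-)\big|.
$$

Call $y$ *$(a,m)$-sensitive* if $\sum_{k\notin J}I_{ijk}(y)\ge a$ for every ordered pair $(i,j)$ and every set $J$ of at most $m$ vertices containing $i$ and $j$. This sum counts influence through one endpoint of $\{i,j\}$, whereas Dobrushin's condition counts both. That is the source of the factor of two in Theorem 1.

**Theorem 2.** *Let $\pi$ be any Markov graph model on $n$ vertices, and let $a>1$ and $2\le m\le n$. Let $q$ be the $\pi$-probability that a graph is not $(a,m)$-sensitive. Then every same-edge coupling satisfies*

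$$
\Pr(\tau\le t)\le(t+1)\big(a^{1-m/2}+q\big).
$$

*Proof.* Draw $X_0\sim\pi$ independently of the coupling, and let $Y_0$ be its complement. Follow the two trajectories, noting that $X_t\sim\pi$ for all $t$. Let $J_t$ be the set of vertices lying in a pair on which they disagree, and put $A_t=|J_t|$. Then $A_0=n$.

Call a vertex a *leaf* if it lies in exactly one disagreeing pair, and let $\Lambda$ be the current number of leaves. A vertex can exit $J_t$ only if it is a leaf and its disagreeing pair is selected. Thus $A_t$ falls by at most two, and

$$
\mathbb E[(A_t-A_{t+1})_+\mid\text{past}]\le\Lambda/N.
$$

Now let $i$ be a leaf with disagreeing pair $\{i,j\}$, and let $k\notin J_t$. Among the pairs meeting $\{i,k\}$, the two graphs differ only at $\{i,j\}$. The Markov property gives

$$
|P_{ik}(X_t)-P_{ik}(Y_t)|=I_{ijk}(X_t).
$$

If $\{i,k\}$ is selected, any coupling produces a disagreement with at least this probability, and then $k$ joins $J_t$. Different choices of $(i,k)$ give different pairs, because $i\in J_t$ and $k\notin J_t$.

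Hence, if $A_t\le m$ and $X_t$ is $(a,m)$-sensitive, $A_t$ rises with probability at least $a\Lambda/N$. Lemma 3 applies, and $\tau\le t$ implies $A_t=0$. ∎

### 3.2 Repulsive Star Models

*Proof of Theorem 1(ii).* Choose $b_-\in(1,b)$, and then $\epsilon$ satisfying (1) with $a:=b_-(1-\epsilon)>1$. If $y$ is $\epsilon$-balanced, then $I_{ijk}(y)\ge b_-/n$ for all distinct $i,j,k$. So $y$ is $(a,\epsilon n)$-sensitive, and (5) gives $q\le e^{-cn}$. Theorem 2 yields the claim after decreasing $c$. ∎

A CFTP algorithm cannot stop until its backward composition of independent, identically distributed steps or blocks is constant. That composition has the same law as the forward one. The bound therefore applies to every such algorithm built on a same-edge coupling, even one that can detect coalescence at no cost.

## 4 Application to the Original Sampler

### 4.1 Coalescence under Common Coins

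We first prove the first half of Theorem 1(iii). Assume $b<1$, and keep the constants of Section 2.2 and $c_0$.

For two trajectories $X$ and $Y$, let $D$ now count their disagreeing pairs, and let $m_i$ count those at $i$. Put $\xi_i=d_i(X)-d_i(Y)$ and $S=\sum_i|\xi_i|$. We show that (8) holds whenever both graphs are $\epsilon$-balanced.

View an update as deleting $e=\{i,j\}$ from both graphs and then redrawing it. Summed over the disagreeing pairs at $i$, deletion changes $|\xi_i|$ by $-|\xi_i|$ if $\xi_i\ne0$, and by $m_i$ if $\xi_i=0$. Both quantities are at most $m_i-2|\xi_i|$. Summed over all $e$, deletion thus changes $S$ by at most $2D-2S$.

Redrawing creates a disagreement with probability at most $b_+(|\xi_i|+|\xi_j|)/n$, where $\xi$ is computed after deletion. These probabilities sum to at most $b_+(S+2D/n)$.

Redrawing never raises $S$. If only $X$ receives the edge, then $P_e(X)>P_e(Y)$, so $\xi_i<0$ or $\xi_j<0$. One of $|\xi_i|$ and $|\xi_j|$ then falls by one, and the other rises by at most one. The opposite case is symmetric. This proves (8), and hence (9).

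Apply Lemma 1(b), with $\delta=\epsilon$, to every run of $R$ consecutive rounds among the first $n^3$. With probability $1-o(1)$, all trajectories are then $\epsilon$-balanced at all steps from $t_0=\lceil2hRN\rceil$ to $t_1=t_0+\lceil3N^2/c_0\rceil$.

Since $V\le4N$, inequality (9) shows that two given trajectories remain balanced over this period without meeting with probability at most $4Ne^{-3N}$. A union bound over the $4^N$ pairs of initial graphs gives $\Pr(\tau>t_1)=o(1)$. ∎

### 4.2 Failure of Detection

For the second half of Theorem 1(iii), assume $b>1/2$. Choose $b_-<b$ and $\epsilon$ satisfying (1) with $a:=2b_-(1-2\epsilon)>1$.

Butts's processes start from the empty and complete graphs. They update $e$ with a common coin, using lower and upper bounds for $P_e$ over all graphs between $L$ and $U$. The selected pair is therefore left in $U\setminus L$ with probability at least $P_e(L)-P_e(U)$.

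Let $D=|U\setminus L|$, let $m_i$ be the degree of $i$ in $U\setminus L$, and let $X$ be a stationary trajectory, so that $L\subseteq X\subseteq U$. If $D\le\epsilon n$ and $X$ is $\epsilon$-balanced, then $L$ and $U$ are $2\epsilon$-balanced. In that case $D$ rises with probability at least

$$
\frac1N\sum_{\{i,j\}\notin U\setminus L}\frac{b_-(m_i+m_j)}n=\frac{b_-}{nN}\sum_im_i(n-1-m_i)\ge\frac{aD}N.
$$

It falls, by one, with probability at most $D/N$. Lemma 3 with $m=\epsilon n$, together with (5), completes the proof of Theorem 1. ∎

### 4.3 Mixing of the Underlying Gibbs Sampler

Rapid mixing for models of this kind has been studied by Dyer et al. (2021), Chen and Gu (2024), and Chen et al. (2026). For completeness we verify the bound quoted in Section 1.2. The argument is a routine use of the Bochner method (Boudou et al., 2006), and we claim no novelty for it.

For a function $g$ on graphs, put $\partial_eg=g(y_e^+)-g(y_e^-)$ and $Q_eg=(y_e-P_e)\partial_eg$. Each $Q_e$ is an orthogonal projection in $L^2(\pi)$. With $H=\sum_eQ_e$, the transition operator is $I-H/N$, which is positive semidefinite.

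Let $v_e=P_e(1-P_e)$, which is bounded away from zero. For any function $F$,

$$
\mathbb E[(y_e-P_e)F]=\mathbb E[v_e\,\partial_eF].
$$

In particular, $\langle g,Hg\rangle=\sum_e\mathbb E[v_e(\partial_eg)^2]$.

For $e\ne f$, put $G=\partial_e\partial_fg$. Applying the last identity twice, with the discrete product rule, gives

$$
\langle Q_eg,Q_fg\rangle=\mathbb E\big[v_ev_fG^2+v_fG(\partial_eg\pm G)\,\partial_fv_e-v_e\,\partial_eg\,(\partial_fg\pm G)\,\partial_eP_f\big],
$$

where the signs depend on $y$. For disjoint $e$ and $f$, only the first term remains.

If $e$ and $f$ share the vertex $i$, then $\partial_fv_e=O(1/n)$ and $-\partial_eP_f=\rho_iv_f+O(n^{-2})$, where $\rho_i=-\psi'(d_i/n)/n>0$. Absorbing the terms containing $G$ into $v_ev_fG^2$, we obtain

$$
\langle Q_eg,Q_fg\rangle\ge\mathbb E[\rho_iv_ev_f\,\partial_eg\,\partial_fg]-O(n^{-2})\,\mathbb E[(\partial_eg)^2+(\partial_fg)^2].
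$$

Summed over ordered pairs $e\ne f$ at $i$, the first integrand equals

$$
\rho_i\Big(\sum_{e\ni i}v_e\partial_eg\Big)^2-\rho_i\sum_{e\ni i}(v_e\partial_eg)^2.
$$

Since $\rho_i=O(1/n)$ and each pair has $2(n-2)$ neighbors, it follows that $\|Hg\|^2\ge(1-O(1/n))\langle g,Hg\rangle$. Every nonzero eigenvalue of $H$ is thus at least $1-O(1/n)$. The relaxation time is at most $(1+O(1/n))N$. As $\log(1/\min\pi)=O(n^2)$, the mixing time is $O(n^4)$ for every $b$.

### 4.4 Example: The Two-Star Model

Take edge coefficient $\beta>0$ and two-star coefficient $-\beta/n$. Then $p=1/2$ and $b=\beta/4$. The model is far from degenerate: all degrees concentrate near $n/2$, and all conditional edge probabilities are bounded away from $0$ and $1$. Our results give the following times.

| | $2<\beta<4$ | $\beta>4$ |
|---|---|---|
| Relaxation of the Gibbs sampler | $O(n^2)$ | $O(n^2)$ |
| Meeting of Butts's $L$ and $U$ | $e^{\Omega(n)}$ | $e^{\Omega(n)}$ |
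| Actual coalescence under common coins | $O(n^4)$ | $e^{\Omega(n)}$ |
| Best same-edge CFTP algorithm | $\Theta(n^2\log n)$ | $e^{\Omega(n)}$ |

## 5 Conclusion

For dense repulsive star models, Butts's question about coalescence detection has a two-part answer. When $1/2<b<1$, his trajectories coalesce exponentially sooner than his bounds reveal, and a coupling that records alternating relations restores nearly linear running time. When $b>1$, neither better detection nor a different coupling of the coins can make the method efficient, although the model is non-degenerate and the chain mixes rapidly.

Several questions remain. We have not treated $b=1$, and we have not given an efficient detector for the unmodified common-coin coupling. The constants in Lemma 1 are very large, so Algorithm 1 is at present an asymptotic result. Theorem 2 allows triangle terms, but our matching algorithm does not. Finally, the lower bound does not cover non-uniform update schedules, couplings that look ahead, or couplings in which different trajectories update different pairs. A Gibbs-based CFTP method that is efficient for $b>1$ would have to depart from the same-edge framework in some such way.
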